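# Monroe Committees in Single-Peaked and Single-Crossing Vote Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Talmon, and van Handel asked whether single-peaked or single-crossing preferences reduce the space needed to find an $\epsilon$-winning committee in a vote stream. We answer this question for the Borda-based Monroe rule, with bounds that are tight up to logarithmic factors. We assume that the committee size $k$ is fixed, that $\epsilon$ is small, and that the number of voters is a large multiple of $k$. For $k\ge4$ and $m\ge\epsilon^{-2}$ candidates, single-crossing streams take $\tilde\Theta(\epsilon^{-2}m)$ bits, and so do unrestricted streams. For $k\ge5$ and $m\ge\epsilon^{-1}$, streams that are single-peaked on a known axis take $\tilde\Theta(\epsilon^{-3})$ bits.

## 1 Introduction

The Monroe rule [13] elects $k$ candidates and divides the voters equally among them, so that voters rank their representatives as highly as possible. Its winners are NP-hard to compute, which has led to much work on structured electorates, mainly single-peaked and single-crossing ones [2, 14].

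When the electorate is large, memory also matters. Dey, Talmon, and van Handel [5] let $n$ voters arrive in a stream and ask for an *$\epsilon$-winning* committee, one that wins after at most $\epsilon n$ votes are changed. For the Borda-based Monroe rule (Borda-M) with $m$ candidates, they state an upper bound of $O(\epsilon^{-2}k^3m^5\log m)$ bits and a lower bound of $\Omega(m)$. They ask for the gap to be closed, and whether single-peaked or single-crossing preferences save space.

We settle both questions for Borda-M, up to logarithmic factors, in the ranges of Table 1. With many candidates, single-crossing preferences save at most logarithmic factors. Single-peaked preferences make the dependence on $m$ polylogarithmic, and the exponent of $1/\epsilon$ is then exactly three. This saving is fragile: our hard single-crossing elections become single-peaked when one candidate is deleted.

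| Domain | Upper bound | Lower bound | Range of the lower bound |
|---|---|---|---|
| Unrestricted | $O(\epsilon^{-2}m\log^2m)$ | $\Omega(\epsilon^{-2}m)$ | $k\ge4$, $m\ge\epsilon^{-2}$ |
| Single-crossing | $O(\epsilon^{-2}m\log^2m)$ | $\Omega(\epsilon^{-2}m)$ | $k\ge4$, $m\ge\epsilon^{-2}$ |
| Single-crossing | $O(m^2\log(m/\epsilon))$ | $\Omega(m^2)$ | $k\ge4$, $m\le\epsilon^{-2}$ |
| Single-peaked, known axis | $O(\epsilon^{-3}\log^2m)$ | $\Omega(\epsilon^{-3})$ | $k\ge5$, $m\ge\epsilon^{-1}$ |

*Table 1: Space in bits, for fixed $k$, small $\epsilon$, and large $m$ and $n$, with $k$ dividing $n$. The upper bounds omit a counter of $O(\log n)$ bits.*

One feature of the rule shapes all the proofs: a committee with almost optimal score need not be $\epsilon$-winning. Let $k=2$, let 60% of the voters vote $c\succ c'\succ\dots\succ a$, and let the rest vote the reverse. The committee $\{a,c'\}$ trails the winner $\{a,c\}$ by only $n/2$ points, while $n/10$ votes are worth about $nm/10$ points. Yet after any $n/10$ changes, $c'$ can be given only unchanged majority voters, at a loss of at most one point per changed vote. Replacing $c'$ by $c$ then gains $n/2$ points. In effect, the unpopular member $a$ absorbs the changed votes. Our lower bounds exploit this, and our algorithms have to overcome it.

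### 1.1 Related Work

The closest work is [5], and we know of no published improvement on its bounds for Borda-M. Lower bounds of order $\epsilon^{-2}m$ are known for estimating the maximin score [3] and, up to logarithms, for maximum coverage when sets arrive in a stream [1] (see also [12]). Both concern unrestricted inputs. Kehne [10] studies how many sampled ballots are needed for coverage and for proportionality axioms. Dey and Misra [4] study the elicitation of single-crossing profiles.

We borrow three ideas. Skowron, Yu, Faliszewski, and Elkind [14] prove that Borda-M is NP-hard on single-crossing elections by sliding dummy candidates past real ones, and we use the same device. Their reduction has a growing committee and concerns exact winners. Our encoding of Fourier coefficients by conjunctions follows lower bounds for private data release and for itemset sketches [6, 9, 11]. Our single-peaked algorithm uses a multilevel Monte Carlo estimator [7].

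## 2 Preliminaries

Throughout, $k\ge2$ is fixed, constants may depend on $k$, and $k$ divides $n$. We write $[n]=\{1,\dots,n\}$ and $r(S)=\sum_{c\in S}r_c$. For a measure $\mu$ on votes, $\mu(f)$ is the integral of $f$.

### 2.1 Proportional Representation

An election $E=(C,V)$ has $m$ candidates and $n$ voters, each of whom ranks $C$. Let $d_v(c)\in\{0,\dots,m-1\}$ be the number of candidates that $v$ ranks above $c$. A *committee* is a set $S$ of $k$ candidates. An *M-assignment* $\Phi:V\to S$ gives each member $n/k$ voters, and its cost is $\sum_vd_v(\Phi(v))$. Let $\mathrm{cost}_E(S)$ be the least cost of an M-assignment. The Borda-M winners are the committees of least cost.

**Restricted domains.** A vote is *single-peaked* on an axis (an ordering of $C$) if, for every $i$, its top $i$ candidates form an interval of the axis. An election is *single-crossing* if its voters can be ordered so that each pair of candidates changes relative order at most once.

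### 2.2 Vote Streams

The algorithm knows $C,k,n,\epsilon$ and sees each vote once. Its space is the number of bits it keeps between arrivals. We do not restrict its computation.

**Definition 1** ([5]). A committee is *$\epsilon$-winning* if it wins some election obtained by replacing at most $\epsilon n$ votes with arbitrary rankings.

An algorithm is *$\epsilon$-approximate* if it returns an $\epsilon$-winning committee with probability at least $2/3$. This is weaker than the probability $1-O(1/n)$ required in [5], so our lower bounds apply there too. Our algorithms succeed with probability at least $1-m^{-2}$. They draw independent uniform votes by reservoir sampling, using a counter of $O(\log n)$ bits.

### 2.3 Useful Results from Linear Programming and Probability Theory

For a vector of *bonuses* $r\in\mathbb R^S$, let
$$\psi_r(v)=\max_{c\in S}\,(r_c-d_v(c)).$$
We use duality for the transportation problem. Let $\mu$ be a measure on votes, and let $\ell\in\mathbb R_{\ge0}^S$ have the same total mass. The least cost of a fractional assignment of $\mu$ with loads $\ell$ is $-\min_r(\mu(\psi_r)-\langle\ell,r\rangle)$, and some minimizer is integral. An assignment with these loads and a vector $r$ are both optimal exactly when every vote goes only to members attaining $\psi_r(v)$. Integral masses and loads admit an integral optimal assignment. In particular,
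$$-\mathrm{cost}_E(S)=\min_{r\in\mathbb R^S}G_E(r),\qquad G_E(r)=\sum_{v\in V}\psi_r(v)-\frac nk\,r(S).\tag{1}$$

Hoeffding's inequality [8] says that the mean of $t$ independent variables, each confined to an interval of length $b$, deviates from its expectation by more than $s$ with probability at most $2e^{-2ts^2/b^2}$. We also use the standard maximal inequality: the expected maximum of $2^b$ linear forms in independent uniform signs, each with coefficient vector of Euclidean norm $s$, is at most $s\sqrt{2b\ln2}$.

## 3 Results

Section 3.1 gives the algorithms, and Section 3.2 gives the matching lower bounds. The two sections can be read independently.

### 3.1 Upper Bounds

We start with unrestricted elections.

**Theorem 1.** *For fixed $k\ge2$ and every $0<\epsilon<1$, Borda-M has an $\epsilon$-approximate streaming algorithm using $O(\epsilon^{-2}m\log^2m+\log n)$ bits. On single-crossing elections, $O(m^2\log(m/\epsilon)+\log n)$ bits also suffice.*

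The algorithm solves a sample with slightly relaxed quotas. The relaxation stands for the votes that may be rewritten. Put
$$\epsilon_j=\epsilon(64k)^{-j}\quad(j\in[k]),\qquad\bar\epsilon=\sum_j\epsilon_j,\qquad\theta=\frac{\epsilon_k}{32k\cdot k!},$$
and let $\eta$ be a sufficiently small constant multiple of $\theta$. The constants in the terms $O(\eta)$ below depend only on $k$.

A *cell* is a set of rankings defined by upper and lower bounds on quantities $d_v(a)$ and $d_v(a)-d_v(b)$, involving at most $2k$ candidates in total. There are $m^{O(k^2)}$ cells. Sample $t=\Theta(\eta^{-2}\log m)$ votes, and let $\mu$ give each of them mass $(1-\bar\epsilon)/t$. By Hoeffding's inequality, with probability at least $1-m^{-3}$ the sample is *accurate*, meaning that every cell $Q$ satisfies
$$\bigl|\mu(Q)-(1-\bar\epsilon)|V\cap Q|/n\bigr|\le\eta.$$

For $r\in\mathbb R^S$, let $r_{(1)}\ge\dots\ge r_{(k)}$ be its sorted entries, and let $J(r)=\sum_j\epsilon_jr_{(j)}$. For an ordering $\sigma=(\sigma_1,\dots,\sigma_k)$ of $S$, let $w^\sigma$ have entry $\epsilon_j$ at $\sigma_j$. Then $J(r)=\max_\sigma\langle w^\sigma,r\rangle$. Fix a set $Z\subseteq C$, which is empty in Theorem 1, and define
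$$H_S(r)=\mu(\psi_r)+J(r)-r(S)/k-\eta\,r(S\cap Z),\qquad\mathrm{val}(S)=\min_{r\le m}H_S(r).$$
The function $H_S$ is convex. Adding $s$ to every bonus changes it by $-s\eta|S\cap Z|$.

Write $\mu(\psi_r)$ as a maximum over fractional assignments, and $J(r)$ as a maximum over the convex hull of the $w^\sigma$. Linear programming duality gives
$$\mathrm{val}(S)=\max\{-\mathrm{cost}(\Phi)-m\,z(S)\}.\tag{2}$$
The maximum is over $w$ in that hull, $z\in\mathbb R^S_{\ge0}$, and fractional assignments $\Phi$ of $\mu$ with loads
$$\ell_c=1/k-w_c+\eta\mathbf 1[c\in Z]-z_c.$$
Summing the loads shows that $z(S)=\eta|S\cap Z|$, so $0<\ell_c\le1/k$. Since all loads are positive, complementary slackness gives the following for every minimizer $r$:
$$\text{for each }c\in S\text{, some sampled vote }v\text{ has }r_b-r_c\le d_v(b)\text{ for all }b\in S.\tag{3}$$

Call $r$ *normalized* if $r\ge0$ and $\max_i(r_{(i)}+i)=m$. Among any $i$ candidates, one has $d_v\le m-i$. This has two consequences. First, a normalized $r$ has $\psi_r(v)\ge0$ for every ranking $v$. Second, by (3), every minimizer satisfies $r_{(i)}-r_{(k)}\le m-i$ for all $i$, so it becomes normalized after a constant shift.

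**Lemma 1.** *Let $n\ge t$, let the sample be accurate, and let $S$ be a committee. Suppose that every committee $S'\ne S$ has a normalized $r\in\mathbb R^{S'}$ with*
$$H_{S'}(r)\le\mathrm{val}(S)+\theta\rho,\qquad\text{where }\rho=\max_{c\in S'\setminus S}r_c.$$
*Then $S$ is $\epsilon$-winning.*

*Proof.* Fix an optimal $(\Phi,w,z)$ in (2), with loads $\ell$. We build one modified election $E'$, with an M-assignment $\Phi'$ to $S$, that works against every $S'$.

Extend nonnegative bonus vectors by zero to all of $C$. Put $\psi_r^+(v)=\max_{b\in C}(r_b-d_v(b))=\max(0,\psi_r(v))$, and define the *regret*
$$\mathrm{reg}_r(v,c)=\psi_r^+(v)-r_c+d_v(c)\ge0.$$
For normalized $r\in\mathbb R^{S'}$ we have $\psi_r^+=\psi_r$, so (1) gives
$$\mathrm{cost}_{E'}(S)-\mathrm{cost}_{E'}(S')\le\sum_v\mathrm{reg}_r(v,\Phi'(v))+\frac nk\bigl(r(S)-r(S')\bigr).\tag{4}$$

The first claim selects the votes that we keep.

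**Claim 1.** *There are disjoint sets $U_c\subseteq V$, $c\in S$, with $(\ell_c-O(\eta))n\le|U_c|\le\ell_cn$, such that for all $S'\ne S$ and all normalized $r\in\mathbb R^{S'}$,*
$$\frac1n\sum_{c\in S}\sum_{v\in U_c}\mathrm{reg}_r(v,c)\le\mu(\psi_r)-\langle\ell,r\rangle+\mathrm{cost}(\Phi)+O(\eta)\rho.$$

*Proof of Claim 1.* The assignment $\Phi$ has least cost for its loads. Take integral optimal bonuses $p$ for these loads. The *type* of a ranking $v$ is the set of members attaining $\psi_p(v)$, and the rankings of each type form a cell. Averaging $\Phi$ within each type preserves its loads and its optimality. So we may assume that it sends a fraction $x_{T,c}$ of every vote of type $T$ to $c$. For types absent from the sample, choose any fractions summing to one. Let $\mu_c$ be the part of $\mu$ sent to $c$.

Independently place each voter of type $T$ in $V_c$ with probability $(1-\bar\epsilon)x_{T,c}$, and in no set with probability $\bar\epsilon$. Let $Q$ be a cell involving at most $k$ candidates, or the complement of one. By accuracy, applied type by type, the expectation of $|V_c\cap Q|/n$ is within $O(\eta)$ of $\mu_c(Q)$. Since $n\ge t$, Hoeffding's inequality gives an outcome with
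$$\bigl||V_c\cap Q|/n-\mu_c(Q)\bigr|\le\tau=O(\eta)\quad\text{for all such }Q\text{ and all }c.\tag{5}$$

For each $c$, consider the $k$ functions $d_v(c)$ and $d_v(c)-d_v(b)$, $b\in S\setminus\{c\}$. For each function, mark the $\lceil\tau n\rceil$ voters of $V_c$ on which it is largest. Let $U_c$ consist of the unmarked voters of $V_c$. The bounds on $|U_c|$ follow from (5).

Let $r^0$ agree with $r$ on $S$ and vanish elsewhere. For $s\ge0$, the set $Q=\{v:\mathrm{reg}_{r^0}(v,c)>s\}$ consists of the rankings on which one of the $k$ functions exceeds a corresponding threshold. If $U_c$ meets $Q$, then all voters marked for some function lie in $Q$. Hence (5) gives $|U_c\cap Q|\le n\mu_c(Q)$. Integrating over $s$,
$$\sum_{v\in U_c}\mathrm{reg}_{r^0}(v,c)\le n\,\mu_c(\mathrm{reg}_{r^0}(\cdot,c)).$$
The rest of the regret is the nonnegative function
$$\psi_r^+-\psi_{r^0}^+=\int_0^\rho\bigl(\mathbf 1[\psi^+_{r^0}\le s]-\mathbf 1[\psi^+_r\le s]\bigr)\,ds.$$
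Both indicators describe cells on at most $k$ candidates. By (5), the sum of this function over $V_c$, and so over $U_c$, is at most $n\mu_c(\psi_r^+-\psi_{r^0}^+)+2\tau\rho n$. Finally, $\sum_c\mu_c(\mathrm{reg}_r(\cdot,c))=\mu(\psi_r)-\langle\ell,r\rangle+\mathrm{cost}(\Phi)$. ∎

Next we describe the new votes. For an ordering $\sigma$ of $S$ and $j\in[k]$, we define $2k$ votes, the *$(\sigma,j)$-boosters*. Each ranks $\sigma_j$ first, has $d_v(\sigma_i)=m-i$ for $i<j$, and is assigned to $\sigma_j$. The other $m-j$ candidates are split into $2k$ possibly empty blocks whose sizes differ by at most one. Each block directly follows $\sigma_j$ in one of the $2k$ votes.

Given $S'\ne S$ and a normalized $r\in\mathbb R^{S'}$, let $R_j$ be the average regret of these votes, and put
$$\delta_j=\max_{c\in C\setminus\{\sigma_1,\dots,\sigma_{j-1}\}}r_c-r_{\sigma_j},\qquad\delta(\sigma)=\sum_j\delta_j.$$

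**Claim 2.** *We have $\delta(\sigma)\ge\rho$, every $(\sigma,j)$-booster has regret at most $\delta(\sigma)$, and*
$$\sum_j\epsilon_jR_j\le J(r)-\langle w^\sigma,r\rangle-\frac{\epsilon_k}{16k}\,\delta(\sigma).$$

*Proof of Claim 2.* Some $\sigma_j$ lies outside $S'$, and for this $j$ we have $\delta_j\ge\rho$. Let $\Delta_j=\sum_{i<j}\delta_i$. The candidates $\sigma_1,\dots,\sigma_{j-1}$ and the maximizer in the definition of $\delta_j$ all have bonus at least $r_{\sigma_j}+\delta_j-\Delta_j$. Hence
$$r_{(j)}-r_{\sigma_j}\ge\delta_j-\Delta_j.\tag{6}$$

The regret of a $(\sigma,j)$-booster is the largest of the terms $r_c-d_v(c)-r_{\sigma_j}$. For $c=\sigma_i$ with $i<j$, normalization and (6) bound this term by $r_{\sigma_i}-r_{(i)}\le\Delta_j$. For $c=\sigma_j$ or $c\notin S'$ it is at most zero. For the remaining $c$ it is at most $\delta_j-d_v(c)$. So the regret is at most $\Delta_j+\delta_j\le\delta(\sigma)$.

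In at least half of the $2k$ votes, the leading block avoids $S'$. In those votes, each remaining $c$ has
$$d_v(c)\ge1+\Bigl\lfloor\frac{m-k}{2k}\Bigr\rfloor\ge\frac m{4k}\ge\frac{\delta_j}{4k}.$$
Thus $R_j\le\Delta_j+(1-\frac1{8k})\delta_j$. With (6), this gives $r_{(j)}-r_{\sigma_j}-R_j\ge\delta_j/(8k)-2\Delta_j$. Multiply by $\epsilon_j$ and sum over $j$. The coefficient of $\delta_j$ on the right is $\epsilon_j/(8k)-2\sum_{i>j}\epsilon_i\ge\epsilon_j/(16k)$. ∎

Write $w=\sum_\sigma\lambda_\sigma w^\sigma$ as a convex combination, and choose $\sigma^*$ with $\lambda_{\sigma^*}\ge1/k!$. Keep the voters of each $U_c$ and assign them to $c$. Add $\lfloor\lambda_\sigma\epsilon_jn/(2k)\rfloor$ copies of each $(\sigma,j)$-booster. Every member now has $n/k\pm O(\eta n)$ voters. Make this exactly $n/k$ by removing boosters or by adding boosters of $\sigma^*$, which is possible since $|U_c|\le n/k$. This defines $E'$ and $\Phi'$. The number of replaced votes is at most $(\bar\epsilon+O(\eta))n\le\epsilon n$.

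Regrets are nonnegative, so rounding down and removing boosters cannot increase their sum. By the two claims, the right side of (4), divided by $n$, is at most
$$\mu(\psi_r)+J(r)-\langle\ell+w,r\rangle+\mathrm{cost}(\Phi)+\frac{r(S)-r(S')}k-(2\theta-O(\eta))\,\delta(\sigma^*).$$
Substitute the formula for $\ell$. Then use $\langle z,r\rangle\le m\,z(S)$ and $r(S\cap Z)\ge r(S'\cap Z)-k\rho$. By (2), the expression is at most
$$H_{S'}(r)-\mathrm{val}(S)-(2\theta-O(\eta))\,\delta(\sigma^*)\le H_{S'}(r)-\mathrm{val}(S)-\theta\rho\le0.$$
So $S$ wins $E'$. ∎

*Proof of Theorem 1.* If $n<t$, store all votes and return a winner. Otherwise store the sample, take $Z=\emptyset$, and return a committee maximizing $\mathrm{val}$. Each $H_{S'}$ is invariant under constant shifts, so a normalized minimizer satisfies the hypothesis of Lemma 1.

Each stored vote takes $O(m\log m)$ bits. In a single-crossing election, the stored votes are themselves single-crossing. They are then described by the first vote of a single-crossing order and, for each pair of candidates, the index at which that pair flips. This takes $O(m\log m+m^2\log t)$ bits. ∎

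For single-peaked elections the sample can be compressed. The reason is that only candidates near the ends of the axis can be ranked almost last, and so play the role of $a$ in the introduction.

**Theorem 2.** *For fixed $k\ge2$ there is a constant $K_0$ such that, for every $0<\epsilon<1$, Borda-M has an $\epsilon$-approximate streaming algorithm using $O(\epsilon^{-3}\log^2m+\log n)$ bits on elections with $n\ge K_0\epsilon^{-2}\log m$ voters that are single-peaked on a known axis.*

*Proof.* Choose $K_0$ so that $n\ge t$, and let $h=\lfloor\eta m/4\rfloor$. If $h<2k^2$, then $m=O(1/\epsilon)$ and Theorem 1 applies. Otherwise, let $Z$ consist of the $h$ candidates at each end of the axis, and let $\zeta=\eta h=\Theta(\epsilon^2m)$.

**Claim 3.** *With $O(\epsilon^{-3}\log^2m)$ bits and with probability at least $1-m^{-3}$, we can estimate $\mu(\psi_r)$ within $\zeta/2$ for all committees $S$ and all $r\in[0,m]^S$.*

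*Proof of Claim 3.* The *level-$l$ version* of a vote rounds every $d_v(c)$ down to a multiple of $2^l$. For $2^l\le2m$ it is determined by $O(m2^{-l})$ intervals of the axis, so it takes $O(m2^{-l}\log m)$ bits. Let $\psi_r^l$ be computed from this version. Then $0\le\psi_r^{l+1}-\psi_r^l\le2^l$.

Choose $L$ with $h\le2^L<2h$. Let $l_0\ge0$ be largest with $2^{l_0}-1\le\zeta/4$. Then $2^{l_0}>\zeta/8$, and $\psi_r^{l_0}$ is within $\zeta/4$ of $\psi_r$. Store all $t$ sampled votes at level $L$. For each $l_0\le l<L$, choose in advance
$$t_l=\Theta\bigl(4^l\,2^{(L-l)/2}\zeta^{-2}\log m\bigr)$$
of the $t$ sample slots, uniformly with replacement, and store their votes at level $l$ as well.

By Hoeffding's inequality and a union bound, with the stated probability these votes estimate the sample mean of $\psi_r^l-\psi_r^{l+1}$ within $2^{-(L-l)/4}\zeta/24$, for all $l$, all $S$, and all integral $r\in[0,m]^S$. These errors sum to at most $\zeta/4$, so telescoping gives the required estimate. It extends to real $r$ because $\psi_r=\int_0^1\psi_{\lfloor r+s\mathbf 1\rfloor}\,ds$. The space used is
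$$O\bigl(tm2^{-L}\log m+2^Lm\zeta^{-2}\log^2m\bigr)=O(\epsilon^{-3}\log^2m).\qquad∎$$

Shifting a minimizer of $H_S$ up until its largest entry is $m$ keeps it optimal, and by (3) it then lies in $[0,m]^S$. So the algorithm can return a committee $S$ whose value $\mathrm{val}(S)$ is within $\zeta$ of the maximum. It remains to check the hypothesis of Lemma 1 for each $S'\ne S$.

Form $S''$ by replacing each $a\in S'\cap Z$ with a distinct candidate $a^+\notin S'\cup Z$ among the $h+k$ candidates closest to the same end. Every single-peaked vote has two properties.

- For $b\notin Z$ we have $d_v(b)<m-h$, since all candidates on one side of $b$ are ranked below $b$.
- We have $d_v(a^+)\le d_v(a)+2h$. Indeed, if $a$ is ranked above $a^+$, then all candidates above $a^+$ lie between $a^+$ and that end of the axis.

Let $r'$ be a minimizer for $S'$. Let $r''$ be a minimizer for $S''$ with largest entry $m$. By (3) and the first property, the entries of $r''$ differ by at most $m-h$, so they are positive. Regard $r''$ as a vector on $S'$ by giving $a$ the bonus of $a^+$. By the second property,
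$$H_{S'}(r'')\le\mathrm{val}(S)+\zeta+2h-\eta\,r''(S'\cap Z).$$

If some $a\in S'\cap Z$ has $r''_a\ge m/2$, take $r=r''$. Then $H_{S'}(r)\le\mathrm{val}(S)+\zeta$, since $\eta m/2\ge2h$.

Otherwise take $r=(1-\lambda)r'+\lambda r''$ with $\lambda=2h/m$. Convexity gives $H_{S'}(r)\le\mathrm{val}(S)+\zeta+2h\lambda\le\mathrm{val}(S)+2\zeta$. For $b\in S'\cap Z$ and $c\in S'$ we have $r_b-r_c\le(1-\lambda)m+\lambda m/2=m-h$. For $b\in S'\setminus Z$ the same bound holds for both $r'$ and $r''$, by (3).

In both cases $r\le m$, and its entries differ by at most $m-h$. Shift $r$ so that $\max_i(r_{(i)}+i)=m$. Its largest entry is then at least $m-k$. So the shift lowers $r$ by at most $k$, and raises $H_{S'}$ by at most $\eta k^2\le\zeta$. All entries are now at least $h-k\ge h/2$. Thus $r$ is normalized, $\rho\ge h/2$, and
$$H_{S'}(r)\le\mathrm{val}(S)+3\eta h\le\mathrm{val}(S)+\theta\rho.\qquad∎$$

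The estimator of Claim 3 can also draw directly from the stream, with $\zeta=\epsilon m$ and $m\le2^L<2m$. Level $L$ then needs no storage. By (1), $O(\epsilon^{-2}\log^2m+\log n)$ bits therefore suffice to find a committee whose *cost* is within $\epsilon nm$ of the optimum. Theorem 4 below shows that being $\epsilon$-winning requires a further factor of $1/\epsilon$, up to logarithms.

### 3.2 Lower Bounds

We prove two lower bounds with one construction.

**Theorem 3.** *Fix $k\ge4$. For all sufficiently small $\epsilon$ and sufficiently large $m$, every $\epsilon$-approximate streaming algorithm for Borda-M needs $\Omega(m\min\{m,\epsilon^{-2}\})$ bits on single-crossing elections. This holds even if the voters arrive in a single-crossing order, and deleting one known candidate makes the election single-peaked on a known axis.*

**Theorem 4.** *Fix $k\ge5$. For all sufficiently small $\epsilon$ and all $m\ge1/\epsilon$, every $\epsilon$-approximate streaming algorithm for Borda-M needs $\Omega(\epsilon^{-3})$ bits on elections that are single-peaked on a known axis.*

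Each bound holds for some $n=O(\epsilon^{-2})$ and for every multiple of that $n$. We reduce from the following communication problem. For $\phi:\mathbb F_2^s\to\{\pm1\}$, write $N=2^s$ and $\hat\phi(\alpha)=\sum_z\phi(z)(-1)^{\langle\alpha,z\rangle}$.

**Lemma 2.** *Alice holds $\phi_1,\dots,\phi_M:\mathbb F_2^s\to\{\pm1\}$ and sends one message to Bob, who holds $(i,\alpha)$. Suppose that Bob outputs the sign of $\hat\phi_i(\alpha)$ with probability at least $2/3$ whenever $|\hat\phi_i(\alpha)|\ge\sqrt N/10$. Then the message needs $\Omega(MN)$ bits, even with shared randomness.*

*Proof.* Let $g_i(\alpha)\in\{\pm1\}$ be Bob's answer. For every input, the expectation of $g_i(\alpha)\hat\phi_i(\alpha)$ over the coins is at least $\frac13|\hat\phi_i(\alpha)|-\frac43\cdot\frac{\sqrt N}{10}$.

Choose the functions uniformly at random. Then $\hat\phi_i(\alpha)$ has second moment $N$ and fourth moment at most $3N^2$, so Hölder's inequality gives $\mathbb E|\hat\phi_i(\alpha)|\ge\sqrt{N/3}$. Hence, for some fixed value of the coins,
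$$\mathbb E\sum_{i,\alpha}g_i(\alpha)\hat\phi_i(\alpha)\ge MN^{3/2}/20.$$
A message of $b$ bits allows at most $2^b$ answer tables $g$. For each table, the sum is a linear form in the signs $\phi_i(z)$, with coefficient norm $N\sqrt M$ by Parseval's identity. The maximal inequality bounds the left side by $N\sqrt{2Mb\ln2}$. So $b=\Omega(MN)$. ∎

In the reduction, Bob's voters pin down $k-1$ members. Of these, $k-2$ specify his query, and one absorbs the changed votes. The remaining seat reveals the answer. The construction has a *crossing variant* and a *peaked variant*.

**Parameters.** Let $q=k-2$. Take a power of two $B\ge8$ and integers $M\ge B$ and $W\ge1$. Put
$$N=B^{q-1},\qquad T=2^{q-1}N,\qquad n=256k^3T,\qquad u=\lfloor m/(4k)\rfloor,\qquad R=3ku.$$
Take integers $D_0>D_1\ge\dots\ge D_T\ge1$. We will choose these parameters so that
$$W(1+D_0+qM)\le u\qquad\text{and}\qquad\epsilon n<\sqrt N/120.\tag{7}$$
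In the peaked variant we also require $W\ge4k\epsilon m$. Note that (7) implies $16W\le u$, $m\le8ku$, and $\epsilon n<T$.

**Candidates.** The candidates are the integers $R-m+1,\dots,R$, and the axis is their natural order. Let $P^-=\{-W+1,\dots,0\}$ and $P^+=\{1,\dots,W\}$. The *data candidates* form the groups $\Gamma_l=\{3lu+1,\dots,3lu+M\}$, $l\in[q]$. Let $\iota(y)$ count the data candidates that are at most $y$.

**Alice's voters.** Let $e\in\{0,1\}$, let $0\le D\le D_0$, and let $\mathcal L$ be a set of data candidates. The vote $[e,D,\mathcal L]$ interleaves the lists $0,-1,-2,\dots$ and $1,2,\dots,R$, so that each $y\ge1$ is preceded by exactly $f(y)$ nonpositive candidates, where
$$f(y)=\begin{cases}eW&y\le W,\\ W&W<y\le u,\\ W\bigl(1+D+\iota(y)-\mathbf 1[y\in\mathcal L]\bigr)&u<y\le R-u,\\ m-R&y>R-u.\end{cases}$$
By (7), $f$ is nondecreasing, so the vote is well defined. It is single-peaked, and $d_v(y)=y-1+f(y)$ for $y\ge1$.

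Alice first inserts $n_X$ copies of $X=[1,D_0,\emptyset]$ and then $n_Y$ copies of $Y=[0,D_0,\Gamma_1]$, where
$$n_X+n_Y=n/k+(2k-3)T,\qquad n_Y-n_X=2T-N/2.$$
Both numbers are integers between $n/(4k)$ and $n/k$. She then inserts the *data voters* $[0,D_p,\mathcal L_p]$ for $p=1,\dots,T$.

To define $\mathcal L_p$, split vectors of $\mathbb F_2^{\log_2N}$ into $q-1$ equal parts, as in $z=(z_2,\dots,z_q)$. Identify $p$ with a pair $(z,\xi)$, where $\xi=(\xi_2,\dots,\xi_q)\in\{\pm1\}^{q-1}$. For each $l\ge2$, label $B$ candidates of $\Gamma_l$ by the vectors $\alpha_l\in\mathbb F_2^{\log_2B}$. The set $\mathcal L_p$ consists of:

- the $i$th candidate of $\Gamma_1$, for each $i$ with $\phi_i(z)=\xi_2\cdots\xi_q$;
- the candidate of $\Gamma_l$ labeled $\alpha_l$, for each $l\ge2$ and each $\alpha_l$ with $\xi_l\ne(-1)^{\langle\alpha_l,z_l\rangle}$.

Given Bob's query $(i,\alpha)$, let $b_1$ be the $i$th candidate of $\Gamma_1$. For $l\ge2$, let $b_l\in\Gamma_l$ be labeled $\alpha_l$. Let $\nu_l$ count the $p$ for which $\mathcal L_p$ meets $\{b_l,\dots,b_q\}$. For each $z$, exactly one $\xi$ makes $\mathcal L_p$ avoid $b_2,\dots,b_q$. That set contains $b_1$ exactly when $\phi_i(z)=(-1)^{\langle\alpha,z\rangle}$. Hence
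$$\nu_1-\nu_2=(N+\hat\phi_i(\alpha))/2.\tag{8}$$

**Bob's voters.** Obtain the vote $A(b,j)$ from $v^*=[0,0,\emptyset]$ by moving
$$b,\ b+1,\ \dots,\ b+j,\ b-1,\ b-2,\ \dots,\ 1$$
to the top, in this order. This vote is single-peaked. In the peaked variant let $A^*=A(R,0)$. In the crossing variant let $A^*$ be $A(R-u,0)$ with $R$ moved to the top. Bob inserts $n/(2k)-T$ copies of each of
$$A(b_1,0),\ A(b_1,u),\ \dots,\ A(b_q,0),\ A(b_q,u),\ A^*,\ A(R,0),$$
in this order. We call these voters *anchors*, and those of the last two kinds *end anchors*. The resulting election $E$ has exactly $n$ voters.

Call a committee *admissible* if it has the form
$$S_{j,x}=\{b_1,\dots,b_q,\ R-j,\ x\},\qquad0\le j<u,\quad-W<x\le u-W,$$
with $j=0$ in the crossing variant.

**Claim 4.** *Every $\epsilon$-winning committee is admissible.*

*Proof of Claim 4.* One changed vote alters any cost by less than $m$. So an $\epsilon$-winning committee costs at most $2\epsilon nm\le2Tm$ more than the optimum.

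In $S_{0,0}$, give each anchor her first choice, and assign $n/k$ copies of $X$ and $Y$ to candidate $0$. Only $2(k-1)T$ voters remain, so this committee costs at most $Wn/k+2kTm$. An $\epsilon$-winning committee therefore costs at most
$$Wn/k+(2k+2)Tm\le un/(16k)+24k^2uT<un/(4k).$$

The vote $X$ and each anchor vote occur at least $n/(4k)$ times. So the committee meets the top $u$ candidates of each of them. These top sets lie in $k$ disjoint intervals: $(-W,u-W]$ for $X$, then $((3l-1)u,(3l+2)u]$ for the anchors of $b_l$, and $(R-2u,R]$ for the end anchors. Each interval thus contains exactly one member.

The top sets of $A(b_l,0)$ and $A(b_l,u)$ share only $b_l$. The top set of $A(R,0)$ is $(R-u,R]$, and in the crossing variant it shares only $R$ with that of $A^*$. ∎

Let $\pi(y)=\max\{d_X(y),d_Y(y)\}$, and call $g_v(y)=\pi(y)-d_v(y)$ the *gain* of $v$ at $y$. In an admissible committee,
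$$W\le\pi(x)<u,\qquad3lu\le\pi(b_l)\le(3l+2)u,\qquad\pi(R-j)=m-1-j.$$
Also $\pi(0)=\pi(1)=W$. The gains at the members are as follows.

- The vote $X$ gains $W$ at $x$ if $x\in P^-$. All its other gains are zero.
- The vote $Y$ gains $W$ at $b_1$, and also at $x$ if $x\in P^+$. All its other gains are zero.
- Data voter $p$ gains $W(D_0-D_p+\mathbf 1[b_l\in\mathcal L_p])\ge W$ at $b_l$, at most $W$ at $x$, and zero at $R-j$.
- An anchor of $b_l$ gains $\pi(b_l)\ge3lu$ at $b_l$. She gains at most $(3l-1)u$ at $x,b_1,\dots,b_{l-1}$. She ranks the other members where $v^*$ does, so she gains at most $WD_0\le u$ there.
- An end anchor gains $m-1-2j\ge m-2u$ at $R-j$, and at most $(3q+2)u\le m-3u$ elsewhere.

In particular, each anchor has an *own member*, at which her gain exceeds all her other gains by at least $W$.

**Claim 5.** *For some $K$ independent of $j$ and $x$, every admissible committee satisfies*
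$$\mathrm{cost}_E(S_{j,x})=K+(n/k-4T)\,j+\frac nk\pi(x)-W\gamma(x),$$
*where*
$$\gamma(x)=\begin{cases}n_Y+\nu_1&x\in P^+,\\ n_X+2T+\nu_2&x\in P^-,\\ 2T+\nu_2&\text{otherwise.}\end{cases}$$

*Proof of Claim 5.* The cost of an M-assignment is $\frac nk\pi(S_{j,x})$ minus its total gain. If the anchors go to their own members, each of those $k-1$ members has $2T$ free places.

Suppose that $x\in P^+$. Send the anchors to their own members, each data voter to her best $b_l$, and the copies of $Y$ to $x$. Fill the remaining places with the copies of $X$, whose gains are all zero. Every voter receives her largest gain, so this assignment is optimal.

Suppose that $x\notin P^+$. Subtract $W$ from every gain at $b_1$. This lowers the total gain of every M-assignment by $Wn/k$. Send the anchors to their own members, each data voter to her best $b_l$ with $l\ge2$, and the copies of $X$ to $x$. Fill the remaining places with the copies of $Y$, whose gains are now all zero. Again every voter receives her largest gain. The anchors of $b_1$ have lost $W(n/k-2T)$, so adding back $Wn/k$ leaves the term $2TW$.

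In both cases the optimal total gain is $W\gamma(x)+W\sum_p(D_0-D_p)$ plus the anchors' gains at their own members. The terms of the cost that involve $j$ are $\frac nk(m-1-j)-(\frac nk-2T)(m-1-2j)$. ∎

By (8) and the choice of $n_Y-n_X$,
$$\gamma(1)-\gamma(0)=\hat\phi_i(\alpha)/2.\tag{9}$$
Moreover, every $\epsilon$-winning committee has $j\le W$. This is immediate in the crossing variant. In the peaked variant, comparison with $S_{0,x}$ gives $jn/(2k)\le2\epsilon nm$, so $j\le4k\epsilon m\le W$.

The next claim is the central step. A changed vote can move a cost by nearly $m$, but it has much less influence on the choice of $x$.

**Claim 6.** *Let $E'$ differ from $E$ in at most $\epsilon n$ votes, and fix $j\le W$. There is a number $\Lambda$ such that every admissible $S_{j,x}$ satisfies*
$$\bigl|\mathrm{cost}_E(S_{j,x})-\mathrm{cost}_{E'}(S_{j,x})-\Lambda\bigr|\le3\epsilon n\,\pi(x).$$

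*Proof of Claim 6.* Let $r$ minimize $G_{E'}$ for $S_{j,x}$. Put $s=r-\pi$, and shift $r$ so that $\max_ys_y=0$. An optimal assignment sends each voter to a member maximizing $s_y+g_v(y)$.

Let $I$ be the set of members with $s_y<-W$. No unchanged copy of $X$ or $Y$ goes to $I$, because its gains lie in $[0,W]$. No unchanged anchor goes to $I$ unless her own member is in $I$. Counting the voters assigned to $I$ gives
$$|I|\,n/k\le|I|\,(n/k-2T)+T+\epsilon n.$$
Since $\epsilon n<T$, the set $I$ is empty. So the box $\pi-W\le r\le\pi$ contains a minimizer of $G_{E'}$. By the same argument, it contains a minimizer of $G_E$.

For any ranking $v$, let $F(v)$ be its largest gain among $b_1,\dots,b_q,R-j$. This does not depend on $x$, and $F(v)\ge\pi(R-j)-(m-1)=-j$. For every $r$ in the box,
$$F(v)-W\le\psi_r(v)\le\max\{F(v),\pi(x)\}\le F(v)+j+\pi(x).$$
Thus $\psi_r-F$ takes values in an interval of length at most $3\pi(x)$. Put $\Lambda=\sum_{v\in E'}F(v)-\sum_{v\in E}F(v)$. Then $|G_{E'}(r)-G_E(r)-\Lambda|\le3\epsilon n\pi(x)$ throughout the box. Minimize over the box and apply (1). ∎

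**Claim 7.** *Suppose that $|\hat\phi_i(\alpha)|\ge\sqrt N/10$ and that $S_{j,x}$ is $\epsilon$-winning. Then $x\in P^+$ if $\hat\phi_i(\alpha)>0$, and $x\in P^-$ otherwise.*

*Proof of Claim 7.* Let $x^*=1$ in the first case and $x^*=0$ in the second. Suppose that $x$ is outside the stated block. By (9) and $n_X\ge\sqrt N/20$, we have $\gamma(x^*)-\gamma(x)\ge\sqrt N/20$. For any $E'$ within $\epsilon n$ changes of $E$, Claims 5 and 6 give
$$\mathrm{cost}_{E'}(S_{j,x})-\mathrm{cost}_{E'}(S_{j,x^*})\ge\Bigl(\frac nk-3\epsilon n\Bigr)(\pi(x)-W)+W\Bigl(\frac{\sqrt N}{20}-6\epsilon n\Bigr).$$
This is positive by (7), so $S_{j,x}$ wins no such $E'$. ∎

Alice's votes do not depend on Bob's query. So she can run a streaming algorithm on her votes and send its memory to Bob, who adds his votes and reads the answer from the output. By Lemma 2, the algorithm uses $\Omega(MN)$ bits.

Replicating every voter equally often multiplies all costs, all voter counts, and $\epsilon n$ by the same factor. The claims therefore also apply to every multiple of $n$. It remains to choose the parameters and check the domains. Below, $c_0>0$ is a sufficiently small constant depending on $k$.

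*Proof of Theorem 3.* Use the crossing variant with $W=1$, $M=\lfloor u/(4q)\rfloor$, and $D_p=T+1-p$ for $0\le p\le T$. Let $N$ be the largest power of $2^{q-1}$ that is at most $c_0\min\{m,\epsilon^{-2}\}$. Then $8\le B\le N\le M$, condition (7) holds, and $MN=\Theta(m\min\{m,\epsilon^{-2}\})$.

Every vote except $A^*$ is single-peaked, and $A^*$ becomes so when $R$ is deleted. To see that the arrival order is single-crossing, call a pair $x<y$ *inverted* if $y$ is ranked above $x$. We show that the set of inverted pairs only grows.

Along $X$, $Y$, the data voters, and $v^*$, every $f(y)$ is nonincreasing, since $D_p$ drops by one at each step. So no inversion is lost there. The inversions of $A(b,j)$ are those of $v^*$, all pairs with $y\le b$, and all pairs with $x<b<y\le b+j$. Since $b_l+u\le b_{l+1}$ and $b_q+u\le R-u$, these sets grow along the anchors of $b_1,\dots,b_q$ and are contained in that of $A(R-u,0)$. The vote $A^*$ adds all pairs $(x,R)$, and $A(R,0)$ inverts every pair. ∎

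*Proof of Theorem 4.* Use the peaked variant, in which every vote is single-peaked. Take $D_0=2$ and $D_1=\dots=D_T=1$. Take $W=\lceil4k\epsilon m\rceil\le5k\epsilon m$ and $M=\lfloor u/(2qW)\rfloor=\Theta(1/\epsilon)$. Let $N$ be the largest power of $2^{q-1}$ that is at most $c_0\epsilon^{-2}$. Since $q\ge3$, we have $8\le B\le\sqrt N\le M$. Condition (7) holds, and $MN=\Theta(\epsilon^{-3})$. ∎

## 4 Discussion and Outlook

The two domains differ in how precisely the absorbing member can be pinned down. A single-crossing election can force a candidate whom many voters rank exactly last. Individual positions then matter, and each of $\Theta(m)$ candidates can carry $\epsilon^{-2}$ bits. A single-peaked election can force that member only to within about $\epsilon m$ places, which leaves room for about $1/\epsilon$ data candidates. Several cases remain open.

**Other committee sizes.** Our lower bounds need $k\ge4$ and $k\ge5$, respectively, and we do not know the right bounds for smaller $k$. The constants in our upper bounds are $k^{O(k)}$, so they do not determine the complexity when $k$ grows.

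**Other domains.** We have not determined the space needed when the axis is unknown, or when the election is both single-peaked and single-crossing. One could also require the changed election to stay in the domain. Our lower bounds hold under this stricter requirement, but our upper bounds use arbitrary replacement votes.

**Other multiwinner voting rules.** The lower bounds rely on equal quotas and on Borda scores. They do not address restricted domains for the other three rules studied in [5].
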